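# ON CONVEX *M*-ESTIMATORS AND BALANCED CONTAMINATION

Claude

*Autonomous unpublished manuscript*

An opponent adds to a sample any number of pairs of points, each centered within a set tolerance of the true location. For a given positive symmetric density, however multi-modal, a convex *M*-estimator then minimizes the sum of the worst-case chances of overshooting and undershooting by more than that tolerance, among all estimators and at every sample size. For regression with a regular symmetric density and a Lindeberg design, the asymptotic minimax risk is found for every amount of exactly centered pairs.

## 1. Introduction.

A location parameter $\theta$ is to be estimated from $Y_i=\theta+X_i$, $i=1,\dots,n$. The errors $X_i$ are independent, with a density $f$ symmetric about 0. An $M$-estimator minimizes $\sum M(Y_i-t)$, for an even function $M$ with derivative $\psi$; see Huber (1964, 1981). Freedman and Diaconis (1982) showed that a nonconvex $M$ can make this estimator inconsistent. Behind their Lemma 3.5 is a fact about two points. For continuous $M$, the function

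$$t\to M(r-t)+M(-r-t) \tag{1.1}$$

is least at $t=0$ for every $r$ just when $M$ is convex. So a pair of observations $\theta\pm r$, which ought to confirm the true value, can repel a nonconvex $M$-estimator.

One might conclude only that $M$-estimation is too rigid. Convexity costs efficiency unless $f$ is log-concave, and other procedures, like that of Stone (1975), escape this cost. It will be shown here that the difficulty with pairs is shared by all estimators, and that convexity is the best answer to it.

Imagine an opponent who knows $\theta$ and the estimator, sees the sample, and adds pairs centered at $\theta$, or nearly so. The statistician receives the pooled list, without labels. Call this *balanced contamination*. Random symmetric contamination both adds noise and changes the shape of the criterion function. Balanced pairs isolate the second effect. Throughout, an *estimator* is any Borel function of a finite unordered list of observations. It may depend on $f$, on $n$, and on the rules of the game. There are two results, stated in full in Section 2.

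The first is exact. Fix a tolerance $a$, and allow any number of pairs whose midpoints are within $a$ of $\theta$. Judge an estimator by the sum of its worst-case chances of exceeding $\theta+a$ and of falling below $\theta-a$. For every positive symmetric $f$ and every $n$, an explicit convex $M$-estimator is minimax. Furthermore, every minimax estimator minimizes the same convex criterion on almost all samples of size $n$. Gross errors of unknown distribution can be allowed too.

The second is asymptotic, and concerns regression with $p$ parameters. The pairs are centered exactly on the true regression surface, and their amount is limited to $\varepsilon$ times that of the sample, $0\le\varepsilon\le\infty$. The design satisfies a Lindeberg condition, which for Gaussian designs permits any $p=o(n)$. The density satisfies

(1.2) $f$ is symmetric and absolutely continuous, $\{f>0\}$ is an interval, and $\int f'^2/f<\infty$.

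The conclusion is that the classical minimax bound holds, and is sharp, with the Fisher information replaced by

$$I_\varepsilon=\inf_b\int\frac{(f'+b')^2}{f}. \tag{1.3}$$

Here $b$ runs over the even, nonnegative, infinitely differentiable functions with compact support in $\{f>0\}$ and $\int b\le\varepsilon$. Thus $I_0$ is the Fisher information.

The closest earlier work is as follows. Feng, Kao, Xu and Samworth (2024) minimized the asymptotic variance *within* the class of convex $M$-estimators, by projecting the score onto the monotone functions. Their "antitonic information" is $I_\infty$. Huber (1968) proved an exact minimax theorem for gross errors about a log-concave density. Our first result borrows his way of turning tests into estimates, and the least favorable pairs of Huber (1965); it shows what replaces log-concavity once balanced pairs are allowed. Hampel, Rousseeuw and Ronchetti (1981) limit the descent of $\psi$ by an infinitesimal criterion, within the class of $M$-estimators. Mizera (1994) settles the conjecture of Freedman and Diaconis about tuning constants.

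Opponents who make only helpful-looking changes come from Blum and Spencer (1995) and Feige and Kilian (2001). Moitra, Perry and Wein (2016) showed that such an opponent can move the threshold for community detection, and asked for the analogous thresholds in other statistical problems. In the present problem the limit can be computed, and against an unlimited opponent it coincides with the performance of the best convex program.

Both lower bounds come from the following observation. It is proved, like everything else, in Section 3.

**LEMMA 1.1.** *Let $y,u,u'$ be real, let $m\ge0$ be an integer, and put $y'=y-2m(u'-u)$. There is a list of $2m+1$ numbers which consists of $y$ and $m$ pairs with midpoint $u$, and which also consists of $y'$ and $m$ pairs with midpoint $u'$.*

To connect (1.3) with $M$-estimators, let $\Psi$ be the class of bounded odd functions with two bounded continuous derivatives. For $\psi\in\Psi$, and $X$ with density $f$, put

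$$\lambda(\psi)=\sup_x\max\{0,-\psi'(x)\},\qquad D(\psi)=E\psi'(X)-\varepsilon\lambda(\psi),\qquad \sigma^2(\psi)=\frac{E\psi(X)^2}{D(\psi)^2}, \tag{1.4}$$

where $\infty\cdot0=0$. The number $\lambda(\psi)$ measures how far $M$ is from convex. If $\varepsilon=\infty$, only a convex $M$ can have $D(\psi)>0$.

**PROPOSITION 1.1.** *Assume* (1.2). *Then $0<I_\varepsilon<\infty$ and*

$$1/I_\varepsilon=\inf\{\sigma^2(\psi):\psi\in\Psi,\ D(\psi)>0\}.$$

*Suppose $\varepsilon>0$. There is a $\lambda\ge0$, equal to $0$ if $\varepsilon=\infty$, such that the infimum is approached by truncating and smoothing the $L^2(f)$ projection of $-f'/f$ onto the functions with slope at least $-\lambda$. Also, $I_\varepsilon=I_0$ if and only if $f$ is log-concave.*

**EXAMPLE 1.1.** Let $f$ be Cauchy, so $I_0=\frac12$. The score $\psi(x)=2x/(1+x^2)$ has its least slope, $-\frac14$, at $\pm\sqrt3$. This $\psi$ gives $I_\varepsilon\ge 2(\frac12-\frac\varepsilon4)^2$ for $\varepsilon<2$. On the other hand, with $b=\varepsilon b_0$ the integral in (1.3) is $\frac12+2\varepsilon\int\psi'b_0+O(\varepsilon^2)$. Concentrating $b_0$ near $\pm\sqrt3$ shows that $I_\varepsilon/I_0=1-\varepsilon+o(\varepsilon)$. These are the points Freedman and Diaconis used against the Cauchy likelihood, and they turn out to work against every estimator. At the other extreme, $I_\infty/I_0\doteq.878$, as computed by Feng et al.

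**EXAMPLE 1.2.** Fix $0<\varepsilon<1$. Let $f(x)=Ce^{-x^2/2}(1+\varepsilon\cos\omega x)$, where $C\le(2\pi)^{-1/2}$ is the normalizing constant. Then $I_0\to\infty$ as $\omega\to\infty$. Take $b(x)=C\varepsilon e^{-x^2/2}(1-\cos\omega x)$, cut off smoothly far out. This gives $I_\varepsilon\le(1+\varepsilon)^2/(1-\varepsilon)$ for all $\omega$. So for a multi-modal density, a small proportion of perfectly centered pairs can destroy nearly all the information.

Here is the idea behind (1.3). Ordinarily, raising $\theta$ by $\Delta$ lowers every residual by $\Delta$. By Lemma 1.1, the opponent can arrange that a given residual appears to be lowered by $3\Delta$, or $5\Delta$, and so on. Residuals can thus be sped up, but never slowed down. If their average speed at $x$ is $1+b(x)/f(x)$, their density changes at the rate $f'+b'$ instead of $f'$. The opponent chooses $b$ to fill the valleys of $f$.

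## 2. Minimax results.

Begin with location. Fix $a>0$ and $0\le\gamma<1$. The errors are independent, with a common law $F$ in

$$\mathscr F=\{(1-\gamma)f+\gamma H:\ H\text{ any probability on the line}\}.$$

The case $\gamma=0$ is that of a known density. The only assumptions are these:

(2.1) $f$ is a symmetric density; $(1-\gamma)\sup_x\int_{x-a}^{x+a}f>\gamma$; and either $\gamma>0$ or $f>0$ a.e.

The opponent may add any finite number of pairs with midpoints in $[\theta-a,\theta+a]$. For an estimator $T$, let $\alpha_+(T)$ be the supremum, over $\theta$ and $F\in\mathscr F$, of the chance that some such addition makes $T>\theta+a$. Define $\alpha_-(T)$ likewise for $T<\theta-a$. (Events defined by the existence of an addition are analytic sets, hence universally measurable.)

The minimax criterion function is built as follows. Let $\mu$ have density $\frac12\{f(x-a)+f(x+a)\}$, and let

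$$g(x)=\frac{f(x-a)-f(x+a)}{f(x-a)+f(x+a)}.$$

Let $g^*$ be the projection of $g$ in $L^2(\mu)$ onto the nondecreasing functions, that is, its isotonic regression. Put $c=\infty$ if $\gamma=0$. Otherwise, let $c>0$ solve

$$(1-\gamma)\int\max\{1-g^*,\,e^{-c}(1+g^*)\}\,d\mu=1. \tag{2.2}$$

Finally, set

$$\psi=\log\frac{1+g^*}{1-g^*}\ \text{ truncated at }\pm c,\qquad M(x)=\int_0^x\psi. \tag{2.3}$$

By Lemma 3.1, these definitions make sense, and $M$ is finite, even and convex. It does not depend on $n$. Let $V$ equal $c$ with probability $\gamma$, and otherwise equal $\psi(X-a)$, where $X$ has density $f$. For independent copies $V_i$, put

$$v_n=P\Big(\sum_1^nV_i>0\Big)+P\Big(\sum_1^nV_i\ge0\Big).$$

**THEOREM 2.1.** *Assume* (2.1), *and let $n\ge1$.*

a) *Every estimator $T$ has $\alpha_+(T)+\alpha_-(T)\ge v_n$.*

b) *Equality holds for the smallest minimizer of $\sum M(y_j-t)$, where $M$ is the convex function* (2.3) *and the sum extends over the pooled list.*

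c) *Suppose $f>0$ a.e. If equality holds for $T$, then for almost every $y\in\mathbb R^n$, the value $T(y)$ minimizes $\sum_1^nM(y_i-t)$.*

If $f$ is log-concave, then $g^*=g$, and (2.3) is the function of Huber (1968).

Turn now to regression, with exactly centered pairs. Let

$$Y_i=z_i\cdot\theta+X_i,\qquad \theta\in\mathbb R^p,\qquad \sum_1^nz_iz_i^T=\mathrm{Id},$$

where the $X_i$ are independent with density $f$. The $z_i$ are given, and they and $p$ may change with $n$. The normalization is just a choice of coordinates; it makes $|T-\theta|^2$ the sum of squared errors of the fitted values. The Lindeberg condition is that for every $\eta>0$,

$$\Lambda_n(\eta)=\sup_{|d|=1}\sum_{i=1}^n(z_i\cdot d)^2\,1\{|z_i\cdot d|>\eta/\sqrt p\}\to0. \tag{2.4}$$

The opponent may add finitely many pairs of observations $(w_j,\,w_j\cdot\theta\pm r_j)$. The $w_j\in\mathbb R^p$ and the real numbers $r_j$ are arbitrary, subject to

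$$2\sum_jw_jw_j^T\le\varepsilon\,\mathrm{Id}. \tag{2.5}$$

For location, $z_i=w_j=n^{-1/2}$, and (2.5) says that at most $\varepsilon n$ points are added. Let $R=R(T,\theta,X)$ be the supremum of $|T-\theta|$ over all permitted additions, when the errors are $X=(X_1,\dots,X_n)$.

For nonzero $\psi\in\Psi$, define an estimator $T_\psi$ from the pooled list. If $M$ is convex, $T_\psi$ is a minimizer of $\sum M(y-w\cdot t)$. If not, start from the convex estimator $T_{\arctan}$, and let $T_\psi$ be a nearest root of $\sum w\,\psi(y-w\cdot t)=0$. If there is no root, keep the starting value. Ties may be broken in any measurable way.

**THEOREM 2.2.** *Assume* (1.2) *and* (2.4), *and let $0\le\varepsilon\le\infty$.*

a) *With the infimum taken over all estimators,*

$$\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \inf_T\ \sup_\theta E\min\{R^2/p,\,L\}\ \ge\ 1/I_\varepsilon.$$

b) *If $\psi\in\Psi$ and $D(\psi)>0$, then for every finite $L$, the estimator $T_\psi$ has*

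$$\limsup_{n\to\infty}\ \sup_\theta E\min\{R^2/p,\,L\}\le\sigma^2(\psi).$$

*So by Proposition* 1.1, *equality holds in* a).

c) *If $p$ is fixed, then for every $s>0$,*

$$\lim_{n\to\infty}\ \sup_T\ \inf_\theta P(R\le s)=P(\chi_p^2\le I_\varepsilon s^2).$$

*All three statements remain true if each $w_j$ must be one of the $z_i$.*

For convex $M$, the bound in b) is the usual asymptotic variance, so the pairs cost such an estimator nothing. With $\varepsilon=\infty$, the minimax risk over all estimators is therefore the infimum of the asymptotic variances of convex $M$-estimators. With $0<\varepsilon<\infty$, some nonconvexity can be afforded, and Proposition 1.1 gives its form: a floor on the slope of $\psi$.

**REMARK.** Condition (2.4) implies $\max|z_i|\to0$, because $|z_i|^2\le\max\{\eta^2/p,\Lambda_n(\eta)\}$. It follows from $p\max|z_i|^2\to0$, so for fixed $p$ it is the usual condition on leverage. In general, at most $p/\eta^2$ terms of the sum in (2.4) are nonzero. For a normalized matrix of independent standard normals, the usual singular value bounds and a union bound over sets of rows then give $\Lambda_n(\eta)=O_P\{(p/n)\log(n/p)\}$ as $p/n\to0$. The case of $p$ proportional to $n$ is not covered. In both theorems the optimal $M$ depends on $f$, and no claim is made about adapting to an unknown $f$.

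## 3. Proofs.

**PROOF OF LEMMA 1.1.** Put $y_j=y-2j(u'-u)$ for $0\le j\le m$, and $x_j=2u-y_j$ for $1\le j\le m$. Then $x_j+y_j=2u$ and $x_j+y_{j-1}=2u'$. Matching $x_j$ with $y_j$ leaves $y_0=y$. Matching $x_j$ with $y_{j-1}$ leaves $y_m=y'$. □

**LEMMA 3.1.** *Assume* (2.1). *Then $g^*$ has an odd nondecreasing version on the line, with $|g^*|\le1$. The constant $c$ exists, and $\psi$ in* (2.3) *is finite, odd, nondecreasing and not identically zero. There are absolutely continuous probabilities $\tilde P,\tilde Q,P_1,Q_1$ such that*

a) $d\tilde Q=e^\psi d\tilde P$;

b) *$\psi$ is distributed as $V$ under $\tilde P$, and as $-V$ under $\tilde Q$;*

c) *$P_1$ is the law of $X-a$ for some error law in $\mathscr F$, and $Q_1$ is the law of $X+a$ for some error law in $\mathscr F$;*

d) *$P_1$ is stochastically at least as large as $\tilde P$, and $Q_1$ is stochastically at most as large as $\tilde Q$.*

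*If $f>0$ a.e., all four have densities which are positive a.e.*

PROOF. Truncation at $\pm1$ preserves monotonicity and cannot increase the distance to $g$. The map $\phi(x)\to-\phi(-x)$ is an isometry of $L^2(\mu)$ which fixes $g$ and preserves monotonicity. Since the projection is unique, the first claim follows.

Next come two standard properties of isotonic regression:

$$\int(g-g^*)\,\phi\,d\mu\le0\quad\text{for bounded nondecreasing }\phi, \tag{3.1}$$

$$\int(g-g^*)\,\chi(g^*)\,d\mu=0\quad\text{for bounded Borel }\chi. \tag{3.2}$$

The first holds because $g^*+\phi$ is nondecreasing. The second holds for Lipschitz $\chi$ because $g^*\pm\delta\chi(g^*)$ is nondecreasing for small $\delta$, and the general case follows.

By symmetry and (3.1), for every $x$,

$$\int|g^*|\,d\mu\ge2\int_x^\infty g^*d\mu\ge2\int_x^\infty g\,d\mu=\int_{x-a}^{x+a}f.$$

So $g^*$ is not identically zero. At $c=0$, the left side of (2.2) is $(1-\gamma)(1+\int|g^*|d\mu)$, which exceeds 1 by (2.1). It tends continuously to $1-\gamma$ as $c\to\infty$. Thus $c$ exists and is finite if $\gamma>0$. If $\gamma=0$, then $g<1$ a.e., and (3.2) gives $\mu\{g^*=1\}=0$. In that case $\mu$ has full support, so $|g^*|<1$ everywhere, and again $\psi$ is finite.

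Let $P_0$ have density $f(x+a)$, so $dP_0=(1-g)d\mu$. Let $dP^*=(1-g^*)d\mu$. By (3.1), $P_0$ is stochastically at least as large as $P^*$. By (3.2), $g^*$, and hence $\psi$, has the same law under both. Put

$$d\tilde P=(1-\gamma)\max\{1-g^*,\,e^{-c}(1+g^*)\}\,d\mu.$$

Then $\tilde P=(1-\gamma)P^*+\gamma H_0$, where for $\gamma>0$ the probability $H_0$ is absolutely continuous and carried by $\{\psi=c\}$. Put $P_1=(1-\gamma)P_0+\gamma H_0$. Let $\tilde Q$ and $Q_1$ be the reflections of $\tilde P$ and $P_1$ about 0. Claims b), c) and d) are now immediate, as is the positivity. Dividing the two densities gives a). □

**PROOF OF THEOREM 2.1.** *Claim* b). The smallest minimizer is

$$T=\sup\Big\{t:\sum\psi(y_j-t)>0\Big\}.$$

A pair $u\pm r$ contributes $\psi\{r-(t-u)\}-\psi\{r+(t-u)\}$ to the sum. This is nonpositive if $u\le t$, and nonnegative if $u\ge t$.

If $T>\theta+a$, the sum is positive at $t=\theta+a$, so $\sum_1^n\psi(X_i-a)>0$. If $T<\theta-a$, the sum is nonpositive at $t=\theta-a$, so $\sum_1^n\psi(-X_i-a)\ge0$. For any $F\in\mathscr F$, both $\psi(X_i-a)$ and $\psi(-X_i-a)$ are stochastically at most $V$. Hence $\alpha_++\alpha_-\le v_n$, and equality will follow from a).

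*Claim* a). Let $T$ be any estimator, and $0<\eta<a$. Define two subsets of $\mathbb R^n$:

- $G_0$ is the set of samples for which $T\le-\eta$, whatever pairs with midpoints in $[-2a-\eta,-\eta]$ are added;
- $G_1$ is the set of samples for which $T\ge\eta$, whatever pairs with midpoints in $[\eta,2a+\eta]$ are added.

The key fact is that

$$\text{no }y\in G_0\text{ and }y'\in G_1\text{ satisfy }y_i-y_i'\ge4\eta\text{ for all }i. \tag{3.3}$$

Indeed, otherwise $y_i-y_i'=4m_iu_i$, with $m_i$ a positive integer and $\eta\le u_i\le2\eta$. Apply Lemma 1.1 to each coordinate, with midpoints $-u_i$ and $u_i$, and pool the results. This produces a single list on which $T\le-\eta$ and $T\ge\eta$, a contradiction.

Let $B$ be the set of $x\in\mathbb R^n$ such that, for some $y'\in G_1$, $x_i>y_i'+2\eta$ for all $i$. This set is open, and its indicator is nondecreasing in each coordinate. Let $A_0=G_0-2\eta$ and $A_1=G_1+3\eta$, the shifts being made in every coordinate. Then $A_1\subset B$, and $A_0\subset B^c$ by (3.3).

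Take $\theta=-a-\eta$, with the first error law in Lemma 3.1c. The sample falls outside $G_0$ with chance at most $\alpha_+(T)$. Translation is continuous in $L^1$, so as $\eta\to0$,

$$P_1^n(A_0^c)\le\alpha_+(T)+o(1).$$

In the same way, $\theta=a+\eta$ gives $Q_1^n(A_1^c)\le\alpha_-(T)+o(1)$.

Write $S(x)=\sum\psi(x_i)$ and $B_0=\{S>0\}$. Stochastic order passes to product measures, so Lemma 3.1 gives

$$P_1^n(B)+Q_1^n(B^c)\ \ge\ \tilde P^n(B)+\tilde Q^n(B^c)\ =\ v_n+\int_{B\triangle B_0}|e^S-1|\,d\tilde P^n.$$

Altogether,

$$\alpha_+(T)+\alpha_-(T)+o(1)\ \ge\ v_n+\int_{B\triangle B_0}|e^S-1|\,d\tilde P^n+P_1^n(B^c\setminus A_0)+Q_1^n(B\setminus A_1). \tag{3.4}$$

Let $\eta\to0$ to get a).

*Claim* c). If equality holds for $T$, the last three terms of (3.4) tend to 0. The measures involved have positive densities. So within any bounded set, the Lebesgue measures of $\{S>0\}\setminus A_1$ and of $\{S<0\}\setminus A_0$ tend to 0.

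The opponent may add nothing, so $T>0$ on $A_1-3\eta$ and $T<0$ on $A_0+2\eta$. By continuity of translation, $T>0$ a.e. on $\{S>0\}$, and $T<0$ a.e. on $\{S<0\}$.

The same applies to the estimator $y\to T(y+t)-t$, which has the same $\alpha_\pm$. Thus for almost all $y$ and all rational $t$, the difference $T(y)-t$ has the sign of $\sum\psi(y_i-t)$ whenever that sum is nonzero. This puts $T(y)$ in the interval of minimizers. □

The rest of this section concerns regression.

**PROOF OF PROPOSITION 1.1.** Use the inner product and norm of $L^2(f)$, and write $s_b=-(f'+b')/f$. For $\psi\in\Psi$ and $b$ as in (1.3), integration by parts gives

$$\langle\psi,s_b\rangle=\int\psi'\,(f+b)\ge D(\psi).$$

Therefore

$$D(\psi)\le\|\psi\|\,I_\varepsilon^{1/2}. \tag{3.5}$$

Taking $\psi=\arctan$ shows $I_\varepsilon>0$, while $I_\varepsilon\le I_0<\infty$. Also $\sigma^2(\psi)\ge1/I_\varepsilon$ whenever $D(\psi)>0$. If $\varepsilon=0$, the reverse inequality for the infimum follows by approximating $s_0$ from $\Psi$. So suppose $\varepsilon>0$.

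The $s_b$ form a convex set of odd functions. Let $\psi_0$ be the element of least norm in its closure. Then $\langle\psi_0,s_b\rangle\ge\|\psi_0\|^2=I_\varepsilon$ for all $b$ in (1.3), including $b=0$. Put

$$\lambda=(\langle\psi_0,s_0\rangle-I_\varepsilon)/\varepsilon\ge0,$$

which is 0 if $\varepsilon=\infty$. In either case,

$$\langle\psi_0,s_0\rangle-\varepsilon\lambda\ge I_\varepsilon. \tag{3.6}$$

Scale $b$ to have mass $\varepsilon$, or arbitrarily large mass if $\varepsilon=\infty$. The inequality $\langle\psi_0,s_b\rangle\ge I_\varepsilon$ then gives $-\int\psi_0b'\ge-\lambda\int b$. Since $\psi_0$ is odd, this extends from even $b$ to all nonnegative test functions on $\{f>0\}$. So $\psi_0(x)+\lambda x$ has a nondecreasing version on that interval.

Let $\mathscr C$ be the set of functions in $L^2(f)$ with this last property. Given an odd member of $\mathscr C$, truncate it at a high level, extend it by its limiting values beyond $\{f>0\}$, and convolve with a narrow, smooth, symmetric density of compact support. Each step preserves the bound on the slope. So every odd member of $\mathscr C$ is a limit in $L^2(f)$ of functions $\psi_j\in\Psi$ with $\lambda(\psi_j)\le\lambda$. For the approximations to $\psi_0$, (3.6) gives $\liminf D(\psi_j)\ge I_\varepsilon$, while $\|\psi_j\|^2\to I_\varepsilon$. This proves the formula for $1/I_\varepsilon$.

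By (3.5) and the same approximation, each odd $\psi\in\mathscr C$ satisfies

$$2\langle\psi,s_0\rangle-\|\psi\|^2-2\varepsilon\lambda\le I_\varepsilon.$$

By (3.6), $\psi_0$ attains this bound, so it is the odd member of $\mathscr C$ closest to $s_0$. The projection of $s_0$ onto $\mathscr C$ is odd by symmetry, and hence is $\psi_0$.

Finally, $I_\varepsilon=I_0$ means $\psi_0=s_0$. If so, $\lambda=0$ and $s_0$ is nondecreasing. Conversely, a nondecreasing $s_0$ lies in $\mathscr C$ and is its own projection. □

**LEMMA 3.2.** *Assume* (2.4). *Let $\omega_i$ be independent copies of a bounded random variable. Then $\sum\omega_iz_iz_i^T-(E\omega_1)\,\mathrm{Id}$ tends to $0$ in operator norm, in probability.*

PROOF. It may be assumed that $E\omega_1=0$ and $|\omega_1|\le1$. Let $\chi(u)=\min\{u^2,\eta^2/p\}$, which vanishes at 0 and has Lipschitz constant $2\eta/\sqrt p$. The norm in question is at most

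$$\Lambda_n(\eta)+\sup_{|d|=1}\Big|\sum\omega_i\,\chi(z_i\cdot d)\Big|.$$

Use symmetrization and the contraction inequality, each of which costs a factor of 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The supremum has expectation at most $(8\eta/\sqrt p)\,E|\sum\pm z_i|$, with independent random signs. This is at most $8\eta$, because $\sum|z_i|^2=p$. □

The next lemma is an information inequality in which the error need not be the distance from $t$ to any one point. The passage through entropy follows Efroimovich (1979). Write $\mathscr J(q)=\int|\nabla q|^2/q$, and let $\beta(s)$ be the volume of a ball of radius $s$ in $\mathbb R^p$.

**LEMMA 3.3.** *Let $q$ be a weakly differentiable density on $\mathbb R^p$, with finite second moment and $\mathscr J(q)<\infty$. Let $\rho\ge0$ be measurable, with $\mathrm{vol}\{\rho\le s\}\le\kappa^p\beta(s)$ for all $s>0$. Then*

$$\int\rho^2q\ \ge\ \frac{p^2}{\kappa^2\mathscr J(q)}.$$

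PROOF. Put $\nu=\int\rho^2q/p$. This is positive, and may be assumed finite. Integrating over level sets gives

$$\int e^{-\rho^2/2\nu}\le\kappa^p(2\pi\nu)^{p/2}.$$

Let $\mathscr H=-\int q\log q$. The Kullback–Leibler divergence of $q$ from the density proportional to $e^{-\rho^2/2\nu}$ is nonnegative, so $e^{2\mathscr H/p}\le2\pi e\kappa^2\nu$. Stam's inequality says that $e^{2\mathscr H/p}\mathscr J(q)\ge2\pi ep$; see Stam (1959), or Dembo, Cover and Thomas (1991). Combine the two. □

**PROOF OF THEOREM 2.2a.** The plan is to build an ordinary parametric model whose Fisher information is nearly $I_\varepsilon$, and to show that $T$ yields small confidence sets in that model.

*The auxiliary model.* Take $b$ as in (1.3) with $\int b<\varepsilon$, or $b=0$ if $\varepsilon=0$. By scaling, this restriction does not change the infimum. Let $k\ge3$ be an odd integer so large that $\phi=b/(k-1)\le f/4$. Choose a smooth function $\zeta$ with $0\le\zeta'\le1$ and $\zeta(u)=u$ near 0. Take $\sup|\zeta|$ so small that the functions $x\to\phi\{x+k\zeta(u)\}$ are all at most $f/2$, and vanish off one compact subset of $\{f>0\}$.

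Let $\theta$ be $N(0,\tau^2\mathrm{Id})$, and put $u_i=z_i\cdot\theta$. Given $\theta$, draw independent pairs $(X_i,k_i)$. Here $X_i$ has density $f$, and given $X_i=x$,

$$k_i=k\ \text{ with probability }\ \phi\{x+k\zeta(u_i)\}/f(x),\qquad k_i=1\ \text{ otherwise}.$$

Thus $X$ is independent of $\theta$, and has the law required by the theorem. The auxiliary data $W$ consist of the $k_i$ and the numbers $U_i=X_i+k_iu_i$. Given $\theta$, the density of $(U_i,k_i)$ is $h_{u_i}$, where

$$h_u(y,1)=f(y-u)-\phi\{y-u+k\zeta(u)\},\qquad h_u(y,k)=\phi\{y-ku+k\zeta(u)\}.$$

These functions are bounded, and locally absolutely continuous in $u$. The score has mean 0, because $\int f'=\int\phi'=0$. Its variance is

$$J(u)=\int\frac{[f'(x)+\{k\zeta'(u)-1\}\,\phi'\{x+k\zeta(u)\}]^2}{f(x)-\phi\{x+k\zeta(u)\}}\,dx+k^2\{1-\zeta'(u)\}^2\int\frac{\phi'^2}{\phi}.$$

The last integral is finite, since $\phi'^2\le2\phi\sup|\phi''|$ and $\phi$ has compact support. The denominator in the first is at least $f/2$. So $J$ is bounded, and it is continuous at 0 by dominated convergence. Moreover,

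$$J(0)=\int\frac{(f'+b')^2}{f-b/(k-1)}. \tag{3.7}$$

By the choice of $b$, and then of $k$, this can be made as close to $I_\varepsilon$ as desired.

Let $q$ be the posterior density of $\theta$ given $W$. The scores are conditionally independent with mean 0, so

$$E\mathscr J(q)=\frac p{\tau^2}+\sum|z_i|^2\,EJ(u_i)=p\{\tau^{-2}+J(0)+o(1)\}. \tag{3.8}$$

The last step holds because $u_i$ is $N(0,\tau^2|z_i|^2)$ and $\max|z_i|\to0$.

*The confidence sets.* Let $G$ be the event that $\sum(k_i-1)z_iz_i^T\le\varepsilon\,\mathrm{Id}$. It is determined by $W$. Whatever $\theta$ may be, the $k_i$ are independent, with $P(k_i=k)=\int\phi$ and $E(k_i-1)=\int b$. So $P(G)\to1$ by Lemma 3.2. If $\varepsilon$ is 0 or $\infty$, the event is certain.

Now fix an estimator $T$. For $t\in\mathbb R^p$, put

$$X_i(t)=U_i-k_i\,z_i\cdot t,\qquad R(t)=R\{T,t,X(t)\}.$$

The function $R(\cdot)$ is determined by $W$, and $R(\theta)=R(T,\theta,X)$. The main point is that on $G$,

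$$|t-t'|\le R(t)+R(t')\qquad\text{for all }t,t'. \tag{3.9}$$

To see this, write $k_i=2m_i+1$. With parameter $t$ and errors $X(t)$, the response at $z_i$ is $U_i-2m_i\,z_i\cdot t$. Apply Lemma 1.1 to this response, with $u=z_i\cdot t$ and $u'=z_i\cdot t'$. The resulting $y'$ is the response for parameter $t'$ and errors $X(t')$. So one pooled list arises from both parameter values, by the addition of $m_i$ exactly centered pairs at each $z_i$. On $G$, both additions obey (2.5). The value of $T$ on this list is within $R(t)$ of $t$ and within $R(t')$ of $t'$, proving (3.9).

By (3.9), the set $\{t:R(t)\le s\}$ has diameter at most $2s$. The isodiametric inequality says that no set has more volume than the ball of the same diameter. Hence

$$\mathrm{vol}\{t:R(t)\le s\}\le\beta(s)\qquad\text{on }G. \tag{3.10}$$

*The bound.* Fix a large $N$, and put $\rho(t)=\min\{R(t),N|t|\}$. On $G$, the set $\{\rho\le s\}$ has volume at most $(1+N^{-p})\beta(s)$. So Lemma 3.3 applies to the posterior, with $\kappa=1+1/N$. By the Schwarz inequality,

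$$E\rho(\theta)^2\ \ge\ \frac{p^2}{\kappa^2}\,E\frac{1_G}{\mathscr J(q)}\ \ge\ \frac{p^2P(G)^2}{\kappa^2E\mathscr J(q)}.$$

On the other hand, $\min(x,y)\le\min(x,L)+y^2/L$ for nonnegative $x$ and $y$, and $E|\theta|^4\le3\tau^4p^2$. So

$$E\rho(\theta)^2/p\ \le\ E\min\{R(\theta)^2/p,\,L\}+3N^4\tau^4/L.$$

Since $X$ is independent of $\theta$, the expectation on the right is an average of the risks of $T$. The $o(1)$ term in (3.8) and the chance of $G$ do not involve $T$. Consequently,

$$\liminf_n\ \inf_T\ \sup_\theta E\min\{R^2/p,L\}\ \ge\ \frac1{(1+1/N)^2\{J(0)+\tau^{-2}\}}-\frac{3N^4\tau^4}{L}.$$

Let $L\to\infty$, then $N$ and $\tau\to\infty$, and use (3.7). Only the design points $z_i$ were used by the opponent. □

**PROOF OF THEOREM 2.2b.** Write $D=D(\psi)$ and $\xi=\sum z_i\psi(X_i)$. By symmetry, $E|\xi|^2=pE\psi(X_1)^2$. Fix $C>0$. For $\delta\in\mathbb R^p$, put $u_i=z_i\cdot\delta$, and let

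$$\Delta_n=\frac1p\sup_{|\delta|\le C\sqrt p}\Big|\sum u_i\{\psi(X_i)-\psi(X_i-u_i)\}-|\delta|^2E\psi'(X_1)\Big|.$$

The $i$th summand differs from $u_i^2\psi'(X_i)$ by at most a constant times $u_i^2\min(|u_i|,1)$. For every $\eta>0$,

$$\sum u_i^2\min(|u_i|,1)\le C^2p\,\{\eta+\Lambda_n(\eta/C)\}.$$

Lemma 3.2, with $\omega_i=\psi'(X_i)$, now shows that $\Delta_n\to0$ in probability.

Let $Z(\delta)=\sum w\,\psi\{y-w\cdot(\theta+\delta)\}$, summed over the pooled list. This is minus the gradient of the criterion function. The $j$th added pair contributes to $\delta\cdot Z(\delta)$ the amount

$$(w_j\cdot\delta)\{\psi(r_j-w_j\cdot\delta)-\psi(r_j+w_j\cdot\delta)\}\le2\lambda(\psi)(w_j\cdot\delta)^2.$$

By (2.5), these contributions total at most $\varepsilon\lambda(\psi)|\delta|^2$. So whatever the opponent does,

$$\delta\cdot Z(\delta)\le|\xi||\delta|-D|\delta|^2+p\Delta_n\qquad\text{for }|\delta|\le C\sqrt p.$$

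Put $\rho_n=|\xi|/D+(p\Delta_n/D)^{1/2}$, which depends only on the errors. Then

$$\delta\cdot Z(\delta)<0\qquad\text{for }\rho_n<|\delta|\le C\sqrt p. \tag{3.11}$$

By Chebyshev's inequality, $\limsup P(\rho_n\ge C\sqrt p/3)=O(C^{-2})$.

Suppose $\rho_n<C\sqrt p/3$. By (3.11), the minimum of the criterion over $|\delta|\le C\sqrt p$ is attained at an interior point, which is a root of $Z$. Also by (3.11), every root in this ball has $|\delta|\le\rho_n$. If $M$ is convex, the criterion keeps increasing along rays beyond the ball, so $R\le\rho_n$.

If $M$ is not convex, suppose too that the radius corresponding to $\arctan$ is less than $C\sqrt p/3$. Then the starting value is within $C\sqrt p/3$ of $\theta$, and so within $2C\sqrt p/3$ of a root. The nearest root therefore lies in the ball, and again $R\le\rho_n$.

In both cases, $R\le|\xi|/D+o_P(\sqrt p)$, except on an event whose probability has upper limit $O(C^{-2})$. Hence

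$$\limsup_n\ \sup_\theta E\min\{R^2/p,L\}\le\sigma^2(\psi)+O(LC^{-2}).$$

Let $C\to\infty$. □

**PROOF OF THEOREM 2.2c.** For fixed $p$, the vector $\xi/D$ is asymptotically $N\{0,\sigma^2(\psi)\mathrm{Id}\}$, by Lindeberg's theorem. The previous proof and Proposition 1.1 show that the stated probability can be approached.

For the converse, return to the auxiliary model. The function $\sqrt{h_u}$ is locally absolutely continuous in $u$, and differentiable at $u=0$ for almost all $y$. Also $J$ is continuous at 0. So the family $h_u$ is differentiable in quadratic mean at 0 (Hájek, 1972, Appendix). Since $\max|z_i|\to0$, the log likelihood ratio of $\theta$ to 0, based on $W$, is

$$\theta\cdot\xi_n-\tfrac12J(0)|\theta|^2+o_P(1),$$

where $\xi_n$ is asymptotically $N\{0,J(0)\mathrm{Id}\}$ under $\theta=0$. Given such an expansion and the fixed prior $N(0,\tau^2\mathrm{Id})$, the posterior is within $o_P(1)$, in variation distance, of a normal law with covariance $\{J(0)+\tau^{-2}\}^{-1}\mathrm{Id}$; see Le Cam and Yang (2000, Chapter 6).

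Among sets of given volume, that law gives most mass to a ball about its mean. So by (3.10), uniformly in $T$,

$$\inf_\theta P(R\le s)\ \le\ E\int_{R(t)\le s}q(t)\,dt\ \le\ P\big[\chi^2_p\le\{J(0)+\tau^{-2}\}s^2\big]+o(1).$$

Let $\tau\to\infty$ and use (3.7). □

## REFERENCES

BLUM, A., and SPENCER, J. (1995). Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* **19** 204–234.

DEMBO, A., COVER, T. M., and THOMAS, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* **37** 1501–1518.

EFROIMOVICH, S. YU. (1979). Information contained in a sequence of observations. *Problems Inform. Transmission* **15** 178–189.

FEIGE, U., and KILIAN, J. (2001). Heuristics for semirandom graph problems. *J. Comput. System Sci.* **63** 639–671.

FENG, O. Y., KAO, Y.-C., XU, M., and SAMWORTH, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

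FREEDMAN, D. A., and DIACONIS, P. (1982). On inconsistent $M$-estimators. *Ann. Statist.* **10** 454–461.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

HAMPEL, F. R., ROUSSEEUW, P. J., and RONCHETTI, E. (1981). The change-of-variance curve and optimal redescending $M$-estimators. *J. Amer. Statist. Assoc.* **76** 643–648.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

HUBER, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

HUBER, P. J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10** 269–278.

HUBER, P. J. (1981). *Robust Statistics.* Wiley, New York.

LE CAM, L., and YANG, G. L. (2000). *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, New York.

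LEDOUX, M., and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MIZERA, I. (1994). On consistent $M$-estimators: tuning constants, unimodality and breakdown. *Kybernetika* **30** 289–300.

MOITRA, A., PERRY, W., and WEIN, A. S. (2016). How robust are reconstruction thresholds for community detection? *Proc. 48th ACM Symp. Theory of Computing* 828–841.

STAM, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2** 101–112.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.
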